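\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Test Set Sizing for Ridge Regression: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of Dubbs's two-term formula for the train/test split that minimizes the Integrity Metric of a ridge regression with $m$ data points and a fixed number $n$ of features. Given the training data, the test error is a multiple of a chi-square variable, so only two scalar moments matter. One Taylor expansion estimates both, and comparing the best split with its two neighbors gives the formula. The proof needs no inverse Wishart moments and no computer algebra. It also shows that the lower order terms, previously unspecified, are $O(1)$.
\end{abstract}

\section{Introduction}

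Given $m$ data points, how many should be used to fit a model, and how many kept to measure its error? Dubbs \cite{Dubbs2024,Dubbs2025} chooses the number $p$ of training points to minimize the Integrity Metric (IM), the mean squared difference between the test error and the noise variance. This paper gives a short, self-contained proof of his answer for ridge regression, Theorem 6 of \cite{Dubbs2025}, with a bounded remainder in place of its ``lower order terms.'' The statement is:

\medskip
\noindent{\bf Theorem 3.} {\it Fix $n\ge1$, $\alpha>0$, $\sigma>0$, $c\ge0$, and a positive definite $n\times n$ matrix $\Sigma$. Let the $m$ rows of $X$ be i.i.d.\ $N(0,\Sigma)$, and let $b\sim N(0,c^2I)$ and $\epsilon\sim N(0,I)$, with $X,b,\epsilon$ independent. Put
\[ y=Xb+\sigma\epsilon,\qquad \hat b=(X_{1:p,:}^tX_{1:p,:}+\alpha I)^{-1}X_{1:p,:}^ty_{1:p}, \]
\[ {\rm IM}=E\left(\left(\frac1{m-p}\|X_{p+1:m,:}\hat b-y_{p+1:m}\|^2-\sigma^2\right)^2\right). \]
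As $m\to\infty$, every minimizer $p\in\{1,\dots,m-1\}$ of ${\rm IM}$ satisfies
\[ p=n^{1/3}(n+2)^{1/3}\,m^{2/3}-\frac{2n^{2/3}(n+1)}{3(n+2)^{1/3}}\,m^{1/3}+O(1). \]
In particular, $p/(m-p)\to0$.}
\medskip

Centered rows and positive definite $\Sigma$ are also assumed in \cite{Dubbs2025}; see its Proposition 1. The proof there expands IM into eight expectations of traces and estimates them separately, using inverse Wishart moments from \cite{Rosen1988}. It then differentiates the result and solves a polynomial equation in Mathematica. It is the only earlier proof we know of for the ridge estimator \cite{Hoerl1970}. The case $\alpha=0$ was treated in \cite{Dubbs2024} through integrals of Selberg and Aomoto type, and that paper credits \cite{Larsen1999} with the exponent $2/3$ in a simpler model. Our proof uses no result from these papers.

The tools we use instead are classical. Conditioning on the training sample is standard in the study of cross-validation for Gaussian regression; see, for example, \cite{Browne1975}. Section 2 is an instance of the delta method for moments, as developed in \cite[\S27.7]{Cramer1946}, \cite{Hurt1976}, and \cite{Oehlert1992}, and we prove what we need of it. Our contribution is to combine these tools with a discrete optimality condition, which reduces the theorem to the single relation \eqref{balance}. For splits chosen by other criteria, see \cite{Afendras2019,Joseph2022,Kearns1997,Picard1990}.

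\section{Preliminaries}

Constants, including those in $O(\cdot)$, depend only on $n,\alpha,\sigma,c,\Sigma$, and $C$ may change from line to line. Write
\[ N=n(n+2),\qquad W=X_{1:p,:}^tX_{1:p,:},\qquad D=W/p-\Sigma,\qquad h=1/p. \]
We regard $Z=(D,h)$ as a random vector with Euclidean norm $|Z|$.

\begin{lem}\label{moments}
The expectation of a product of $k$ coordinates of $Z$ is a polynomial in $1/p$ with no term of degree less than $k/2$. In particular, $E|Z|^4=O(p^{-2})$ and $E|Z|^8=O(p^{-4})$.
\end{lem}

\begin{proof}
A factor $h$ just multiplies the expectation by $1/p$, so consider $k$ entries of $D$. The matrix $D$ is an average of $p$ i.i.d.\ centered matrices with all moments finite, one for each row. The product therefore expands as $p^{-k}$ times a sum over $k$-tuples of rows. The expectation of a summand depends only on which rows in the tuple coincide, and it vanishes if some row occurs exactly once. Each remaining pattern of coincidences has $j\le k/2$ distinct rows and occurs $p(p-1)\cdots(p-j+1)$ times.
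\end{proof}

Define the relative excess risk of $\hat b$, and two moments, by
\[ r=\frac{(\hat b-b)^t\Sigma(\hat b-b)}{\sigma^2},\qquad v(p)=E(r^2),\qquad w(p)=E\big((1+r)^2\big). \]
The sequences $v$ and $w$ do not depend on $m$.

\begin{lem}\label{risk}
For every $p\ge1$, $v(p)$ and $w(p)$ are finite and positive. There are constants $K$ and $L$ such that
\[ v(p)=\frac N{p^2}+\frac K{p^3}+O(p^{-4}),\qquad w(p)=1+\frac{2n}p+\frac L{p^2}+O(p^{-3}). \]
\end{lem}

\begin{proof}
We have $\hat b-b=(W+\alpha I)^{-1}(\sigma X_{1:p,:}^t\epsilon_{1:p}-\alpha b)$. Given $X$, this is a centered Gaussian vector with covariance $\sigma^2V$, where
\[ V=(W+\beta I)(W+\alpha I)^{-2},\qquad \beta=\alpha^2c^2/\sigma^2. \]
The eigenvalues of $V$ lie in $[0,\,1/\alpha+\beta/\alpha^2]$, and $V\ne0$ almost surely. This proves the first claim.

Given $X$, the variable $pr$ is the squared norm of a centered Gaussian vector with covariance
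\[ M=p\,\Sigma^{1/2}V\Sigma^{1/2}=\Sigma^{1/2}(\Sigma+D+\beta hI)(\Sigma+D+\alpha hI)^{-2}\Sigma^{1/2}. \]
Diagonalizing $M$ gives
\[ E(pr\mid X)=\tr M,\qquad E(p^2r^2\mid X)=(\tr M)^2+2\tr(M^2). \]
Write either of these as $\phi(Z)$. The function $\phi$ is rational and does not depend on $p$. It is smooth near $0$ because $\Sigma$ is invertible. At $Z=0$ we have $M=I$, so $\phi(0)$ is $n$ or $N$, respectively. The bound on $V$ shows that $|\phi(Z)|\le Cp^2$ for every sample.

Let $T$ be the cubic Taylor polynomial of $\phi$ at $0$. Then, for every sample,
\[ |\phi(Z)-T(Z)|\le C\big(|Z|^4+p^2|Z|^8\big). \]
In a small fixed ball about $0$ this is Taylor's theorem. Outside that ball $|Z|$ is bounded below, so $|T(Z)|\le C|Z|^4$ and $|\phi(Z)|\le Cp^2|Z|^8$.

By Lemma \ref{moments}, the right side has expectation $O(p^{-2})$, and $E\,T(Z)$ is a polynomial in $1/p$ with constant term $\phi(0)$. Hence $E\,\phi(Z)=\phi(0)+{\rm const}/p+O(p^{-2})$. Dividing by $p$ or $p^2$ gives expansions of $E(r)$ and $v(p)$, and $w(p)=1+2E(r)+v(p)$.
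\end{proof}

The values of $K$ and $L$ will not be needed.

\section{Main Result}

\begin{thm}\label{main}
In the model of Section 1, every minimizer $p\in\{1,\dots,m-1\}$ of ${\rm IM}$ satisfies, as $m\to\infty$,
\[ p=n^{1/3}(n+2)^{1/3}\,m^{2/3}-\frac{2n^{2/3}(n+1)}{3(n+2)^{1/3}}\,m^{1/3}+O(1). \]
In particular, $p/(m-p)\to0$.
\end{thm}

\begin{proof}
Put $q=m-p$. Given $b$ and the training data, the $q$ test residuals $X_{i,:}(\hat b-b)-\sigma\epsilon_i$ are i.i.d.\ $N(0,\sigma^2(1+r))$. The average of their squares thus has conditional mean $\sigma^2(1+r)$ and conditional variance $2\sigma^4(1+r)^2/q$. Adding squared bias to variance and taking expectations,
\begin{equation}\label{exact}
F(p):=\frac{\rm IM}{\sigma^4}=v(p)+\frac{2w(p)}{q}.
\end{equation}

From now on let $p$ be a minimizer. By Lemma \ref{risk} and $w\ge1$,
\[ v(p)+2/q\le F(p)\le F(\lfloor m/2\rfloor)\longrightarrow0. \]
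Since $v$ is a fixed positive sequence, both $p$ and $q$ tend to infinity. Thus $\eta:=1/p+1/q\to0$.

Compare $p$ with its neighbors $p+s$, where $s=\pm1$. Subtracting the expansions of Lemma \ref{risk} at $p+s$ and $p$ gives
\[ \frac{v(p+s)-v(p)}s=-\frac{2N}{p^3}+O(p^{-4}),\qquad \frac{w(p+s)-w(p)}s=-\frac{2n}{p^2}+O(p^{-3}), \]
where the contributions of $K$ and $L$ fall into the remainders. By \eqref{exact},
\begin{align*}
\frac{F(p+s)-F(p)}s
&=\frac{v(p+s)-v(p)}s+\frac2{q-s}\cdot\frac{w(p+s)-w(p)}s+\frac{2w(p)}{q(q-s)}\\
&=-\left(\frac{2N}{p^3}+\frac{4n}{p^2q}\right)(1+O(\eta))+\frac2{q^2}\,(1+O(\eta)).
\end{align*}
The left side is nonnegative for $s=1$ and nonpositive for $s=-1$. So $2/q^2$ and $2N/p^3+4n/(p^2q)$ agree up to a factor $1+O(\eta)$. Multiplying by $p^3q^2/2$,
\begin{equation}\label{balance}
p^3=(Nq^2+2npq)\,(1+O(\eta)).
\end{equation}

It remains to solve \eqref{balance}. Its right side is $O(m^2)$, so $p=O(m^{2/3})$ and $q\sim m$. It follows that $p^3\sim Nm^2$, and so $\eta=O(m^{-2/3})$. Now
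\[ Nq^2+2npq=Nm^2-2n(n+1)mp+n^2p^2, \]
so taking cube roots in \eqref{balance} gives
\[ p=N^{1/3}m^{2/3}\left(1-\frac{2(n+1)}{3(n+2)}\cdot\frac pm+O(m^{-2/3})\right). \]
In particular $p/m=N^{1/3}m^{-1/3}+O(m^{-2/3})$. Substituting this on the right,
\[ p=N^{1/3}m^{2/3}-\frac{2(n+1)N^{2/3}}{3(n+2)}\,m^{1/3}+O(1), \]
which is the claim, since $N=n(n+2)$.
\end{proof}

\section{Computational Evidence}

Simulations appear in \cite{Dubbs2025}, and we have run no new ones. We add a check by hand, which plays no part in the proof. Identity \eqref{exact} also holds for $\alpha=0$ and $p>n+3$. In that case $r$ has Hotelling's classical distribution, that of a ratio $\chi^2_n/\chi^2_{p-n+1}$ of independent variables. Inserting its first two moments into \eqref{exact} gives
\[ F(p)=\frac{N(m-p)+2(p-1)(p-3)}{(m-p)(p-n-1)(p-n-3)}. \]
This equals the rational function obtained in \cite{Dubbs2024} from the Jacobi ensemble.

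\section{Discussion}

The parameters $\alpha,c,\sigma,\Sigma$ disappear from the two leading terms because $M=I$ at $Z=0$ whatever their values. The remainder $O(1)$ cannot be replaced by $o(1)$. Indeed, $p$ is an integer, while the two-term formula tends to infinity in steps that tend to zero, and so comes close to a half-integer infinitely often.

Although the value of $K$ is irrelevant, its existence matters. Near the minimum, moving $p$ by $m^{1/3}$ changes $F$ by only $O(m^{-2})$, which is the size of $p^{-3}$. The estimate $v(p)=N/p^2+O(p^{-3})$ alone would therefore not determine the coefficient of $m^{1/3}$. The trace estimates of \cite{Dubbs2025} leave a remainder of this size, which is then differentiated formally. The extra term in Lemma \ref{risk} lets us subtract remainders instead.

\end{document}
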